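# The Cost of Reaching the Phase Transition in the Stochastic Block Model with more than √n Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stochastic Block Model with $K\gg\sqrt n$ communities and edge density $n^{-\alpha}$, Carpentier, Giraud and Verzelen located the threshold $\lambda_c$ at which low-degree polynomials begin to recover the communities. Their motif counts run in polynomial time, but with an exponent that diverges as $\alpha\to0$. We show how far this exponent can be lowered. Let $g=\sum_{d\ge2}(1-\alpha d)_+=\frac1{2\alpha}-\frac32+O(\alpha)$.

1. At the threshold, a low-degree arithmetic circuit needs $K^{g-o(1)}$ gates to beat the trivial estimator, unless it relies on polynomially large cancellations. The bound is unconditional, and the circuit is free to choose which polynomial it computes.
2. A circuit with $n^{2+o(1)}K^{g}$ gates and no subtraction succeeds as soon as $\lambda\ge\lambda_c\log^2n$, whether or not $\alpha$ is rational.

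For every $\alpha<1/3$, the optimal cost in this model of computation is thus determined up to the size of the input.

## 1 Introduction

The Stochastic Block Model (SBM) is a standard test case for the limits of efficient inference. Each of $n$ nodes draws a label $z_i$, independently and uniformly in $\{1,\dots,K\}$. Two nodes are then joined with probability $p=q+\lambda$ if their labels agree, and with probability $q$ otherwise. The labels are to be inferred from the adjacency matrix $Y^*$, or equivalently from its centered version $Y=Y^*-q$.

For bounded $K$, Decelle et al. [8] predicted that efficient recovery starts at the Kesten–Stigum (KS) threshold $n\lambda^2=K\lambda+K^2q$. Chin, Mossel, Sohn and Wein [7] supported this prediction for all $K\ll\sqrt n$, and disproved it for sparse graphs with $K\gg\sqrt n$. Carpentier, Giraud and Verzelen [6] then showed that low-degree polynomials are governed, up to logarithmic factors, by the family of ratios
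$$\frac{n\lambda^{2r}}{K\lambda^r+K^2q^r},\qquad r\ge1. \tag{1}$$
When $K\gg\sqrt n$ and $q\asymp n^{-\alpha}$, the largest ratio reaches one when $\lambda$ is of order
$$\lambda_c:=(K/n)^{\alpha}.$$
They proved that low-degree polynomials fail below this level and that, for rational $\alpha$, motif counts succeed above it. The same boundary appears for a single planted dense subgraph [4, 9, 10].

These motif counts are expensive. When $2/\alpha$ is an integer, [6] enumerates cliques on $2/\alpha-1$ nodes. For general rational $\alpha$, it enumerates cycle blow-ups with at least of order $\alpha^{-2}$ nodes. For irrational $\alpha$, it leaves open whether polynomial time suffices. By contrast, the KS threshold is reached by a few matrix–vector products. This raises two questions.

- **Q1.** Can $\lambda_c$ be reached with $n^{C}$ operations, where $C$ does not depend on $\alpha$?
- **Q2.** If not, what is the best exponent?

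A degree lower bound cannot answer them, since a polynomial of large degree may be cheap to evaluate.

### 1.1 Main contributions

We keep the low-degree framework of Schramm and Wein [17], and we also count the additions and multiplications used to evaluate the estimator from the entries of $Y$.

A circuit is *positive* if all its constants are non-negative. As the entries of $Y$ take both signs, its output need not be a monotone function of the graph. Positive circuits include the motif counts of [6], whether evaluated by enumeration, dynamic programming or color coding. They also include power iteration and non-backtracking walk counts, weighted by $Y$ or by $Y^*=Y+q$. More generally, a circuit is *well conditioned* if replacing its constants by their absolute values multiplies the standard deviation of its output by at most $n^{o(1)}$.

Both results involve the function
$$g(r):=\sum_{d\ge2}\Big(1-\frac dr\Big)_+,\qquad\text{which fulfills}\quad \frac1r\le g(r)-\frac{r-3}2\le\frac9{8r}\quad\text{for } r\ge3 .$$

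**Contribution 1: A lower bound on the number of operations.** Theorem 3 in Appendix A is the precise form of the next statement.

**Theorem 1 (Informal).** *Let $3\le r<1/\alpha$. If the $r$-th ratio in (1) is polynomially small, then every well-conditioned low-degree circuit that beats the trivial estimator has at least $K^{g(r)-o(1)}$ gates. At $\lambda=\lambda_cn^{o(1)}$, it has at least $K^{g(1/\alpha)-o(1)}$ gates.*

In this model, the answer to Q1 is therefore negative. Each ratio in (1) also gets its own meaning: their supremum says whether recovery is possible, and a single small ratio already forces a minimal cost.

**Contribution 2: A matching estimator.** Theorem 4 in Appendix B gives the converse.

**Theorem 2 (Informal).** *For every real $\alpha\in(0,1/3)$ and $\lambda\ge\lambda_c\log^2n$, a positive circuit of degree $o(\log n)$ with $n^{2+o(1)}K^{g(1/\alpha)}$ gates decides whether two given nodes share a community.*

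For $K=n^\chi$, the optimal exponent is thus $\chi/(2\alpha)+O(1)$. As $\alpha\to0$, the exponent of clique enumeration can be divided by $4/\chi$, and by no more.

**Earlier work on circuit size.** The closest results concern Boolean circuits for the clique problem. Rossman [15, 16] and Amano [3] showed that detecting a $k$-clique in a random graph takes $n^{k/4+O(1)}$ gates, for bounded-depth and for monotone circuits. Błasiok and Meierhöfer [5] gave monotone bounds, tight up to a constant factor in the exponent, for telling a random graph from a large isolated clique. Neither model captures sums and products of centered entries.

Lower bounds for monotone arithmetic circuits, such as [12, 13], concern the exact evaluation of a prescribed polynomial, whereas here only statistical accuracy is prescribed. Trade-offs between signal and polynomial running time have been studied algorithmically for planted clique [2, 14]. We know of no earlier unconditional lower bound on the cost of estimation in the SBM above $\lambda_c$.

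**Open questions.** The upper bound exceeds the lower bound by a factor $n^{2+o(1)}$ at the threshold. The gap is wider when $\lambda/\lambda_c$ is a power of $n$ (see the remark after Corollary 5).

*Question 1.* What is the exact exponent, as a function of $\lambda$?

*Question 2.* Does the lower bound survive without a restriction on the degree?

### 1.2 Proof technique, insights, and limitations

**Where $g$ comes from.** Suppose that nodes 1 and 2 share a community. Pick a random common neighbor, then a common neighbor of these three nodes, and so on. At the threshold, a common neighbor of $d<1/\alpha$ members of a community is itself a member with probability about $(p/q)^d/K\approx K^{-(1-\alpha d)}$. One attempt in $K^{g(1/\alpha)}$ therefore stays inside the community until about $1/\alpha$ nodes are collected. Such a seed can then be checked with $O(n^2)$ operations.

**The lower bound.** We couple the hypotheses $z_1=z_2$ and $z_1\ne z_2$ so that they differ only by the edges planted in two communities. We then sort the monomials of the estimator by their planted edges. Those with at most $r$ planted edges per node are negligible, because the $r$-th ratio in (1) is small.

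For the other monomials, we cut the computation into pieces, each involving between about $r$ and $2r$ nodes of these communities. Each piece contributes a factor $K^{-g(r)}$ to the squared signal-to-noise ratio. A piece communicates with the rest of the computation through one of $S$ gates, and a Markov inequality for $S\times S$ matrices shows that this recovers at most a factor $S$. Success thus requires $S\gtrsim K^{g(r)}$.

**Borrowed ideas.** Parse trees come from [12], and cutting a computation into pieces that touch few variables is in the spirit of [11]. Stopping at a union of two small graphs is Rossman's device [15]. Markov inequalities for matrices go back to [1], and Lemma 6 is a Griffiths-type correlation inequality. The estimator combines seeding [2], the caterpillars of [4], and Amano's simulation of greedy search by random restrictions [3]. It also uses the fasteners and the partition condition of [6].

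**Limitations.** As in [6], success is measured through means and variances. The lower bound exceeds the input size only when $\chi g(1/\alpha)>2$, which holds for all $\alpha\le1/11$.

Removing the conditioning assumption altogether would separate VP from VNP over the reals. Indeed, all motif counts are projections of a single VNP family, so equality of these classes would give them circuits of size $n^C$ with a universal $C$.

### 1.3 Organisation and notation

Appendices A and B state the two results. Appendices C to E prove the lower bound, and Appendix F proves the upper bound. No result of [6] is used in the proofs.

We say *node* for the observed graph and for motifs, and *vertex* for trees describing a computation. Inequalities are meant for $n$ large enough. The symbol $\preceq$ denotes the positive semidefinite order.

## Appendix A. Circuit lower bound

### A.1 Setting

Throughout, $\alpha\in(0,1/3)$ and $\chi\in(1/2,1)$ are fixed, $q\asymp n^{-\alpha}$, $K=n^{\chi+o(1)}$ and $\lambda>0$.

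**Estimation.** Let $\mathbb P_{=}$ and $\mathbb P_{\ne}$ be the laws of the model given $z_1=z_2$ and given $z_1\ne z_2$. For a polynomial $f$ in the entries of $Y$, set
$$\Delta(f)=\mathbb E_{=}[f]-\mathbb E_{\ne}[f],\qquad \sigma^2(f)=\mathrm{var}_{=}(f)\vee\mathrm{var}_{\ne}(f).$$
The target is $x=\mathbf 1\{z_1=z_2\}-1/K$. We have $\mathbb E[xf]=K^{-1}(1-K^{-1})\Delta(f)$ and $\mathbb E[f^2]\ge\sigma^2(f)/K$, so
$$\mathrm{Corr}^2(f):=\frac{\mathbb E[xf]^2}{\mathbb E[f^2]}\le\frac1K\cdot\frac{\Delta^2(f)}{\sigma^2(f)}. \tag{2}$$
The best multiple of $f$ has risk $\mathbb E[x^2]-\mathrm{Corr}^2(f)$. It is asymptotically no better than the estimator $0$ when $\mathrm{Corr}^2(f)=o(1/K)$.

**Circuits.** A circuit is a directed acyclic graph of gates, one of which is the output. Each gate is a variable $Y_e$, a real constant, or the sum or product of two earlier gates. The *size* is the number of gates.

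The *degree* is the formal one. It is $0$ at a constant and $1$ at a variable, sum gates take the maximum, and product gates add the degrees. If the circuit computes $f$, we write $f^+$ for the polynomial computed after replacing every constant by its absolute value. A sequence of circuits is *well conditioned* if $\sigma(f^+)\le n^{o(1)}\sigma(f)$. Positive circuits have $f^+=f$.

We assume nothing about depth, symmetry or multilinearity.

### A.2 Lower bound on the size

**Theorem 3.** *Fix $r\in[3,1/\alpha)$ and $\epsilon>0$. There is $c>0$ such that the following holds for large $n$. Assume that*
$$\lambda\le n^{-\epsilon}\qquad\text{and}\qquad \frac{n\lambda^{2r}}{K^2q^r}\le n^{-\epsilon}. \tag{3}$$
*There is a coupling of $Y\sim\mathbb P_=$ and $Y'\sim\mathbb P_{\ne}$ under which every circuit of degree at most $n^c$ and size at most $n^{-\epsilon}K^{g(r)}$ fulfills*
$$\mathbb P\big[|f(Y)-f(Y')|>n^{-c}\sigma(f^+)\big]\le n^{-c}. \tag{4}$$
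*Every such circuit also fulfills*
$$|\Delta(f)|\le n^{-c}\big(\sigma(f)+\sigma(f^+)\big). \tag{5}$$

**Remarks.**

- For well-conditioned circuits, (2) and (5) give $\mathrm{Corr}^2(f)\le n^{-c}/K$.
- The Median-of-Means step of [6] needs $|\Delta|$ to exceed $\sigma$ for each of its statistics. For positive circuits of the stated size, (5) rules this out.
- Walks and non-backtracking walks of length $n^{o(1)}$ between two nodes, weighted by $Y$, are counted by positive circuits of size $n^{2+o(1)}$. For $\alpha\le1/11$, they therefore still fail at a polynomial factor above $\lambda_c$.

## Appendix B. Recovery at the optimal cost

**Theorem 4.** *Let $h=\lfloor1/\alpha\rfloor$ and assume that $\lambda\ge\lambda_c\log^2n$. There is a positive circuit of degree $O(\log n/\log\log n)$ and size at most*
$$n^{2+o(1)}\prod_{d=2}^{h-1}\Big(1\vee K(q/p)^d\Big)\ \le\ n^{2+o(1)}K^{g(1/\alpha)}$$
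*whose output fulfills $\mathbb E_=[(f-1)^2]=o(1)$ and $\mathbb E_{\ne}[f^2]\le n^{-3}$.*

The proof draws the circuit at random, in time nearly linear in its size, and both bounds also hold on average over this draw.

**Recovering the communities.** Run the circuit for each pair of nodes, and accept the pair when the output exceeds $1/2$. With high probability, no accepted pair straddles two communities, all communities have size $(1+o(1))n/K$, and $o(n^2/K)$ pairs inside communities are rejected.

A community of size $s$ with $\rho$ rejected pairs has a node lying in at most $2\rho/s$ of them. The connected components of the accepted pairs therefore misplace $o(n)$ nodes.

**Corollary 5.** *Assume that $\lambda_c\log^2n\le\lambda\le\lambda_cn^{o(1)}$.*

1. *Well-conditioned circuits of degree $n^{o(1)}$ with $\mathrm{Corr}^2(f)\ge n^{-o(1)}/K$ have size at least $K^{g(1/\alpha)-o(1)}$.*
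2. *Some positive circuit of degree $o(\log n)$ and size $n^{2+o(1)}K^{g(1/\alpha)}$ has $\mathrm{Corr}^2(f)=(1-o(1))\,\mathbb E[x^2]$.*

*Proof.* Here $n\lambda^{2r}/(K^2q^r)=(n/K^2)^{1-r\alpha}n^{o(1)}$. Hence (3) holds for every $r<1/\alpha$ and every small enough $\epsilon$. The first claim follows from Theorem 3, from (2), and from the continuity of $g$. The second follows from Theorem 4, which gives $\mathbb E[xf]\sim\mathbb E[f^2]\sim1/K$. ∎

**Remark.** Let $\lambda=n^{-\beta}$ with $0<\beta<\alpha(1-\chi)$, and set
$$r_-=\frac{2\chi-1}{\alpha-2\beta},\qquad r_+=\frac{\chi}{\alpha-\beta}.$$
If $r_->3$, the two theorems place the optimal size between $K^{g(r_-)-o(1)}$ and $n^{2+o(1)}K^{g(r_+)}$. Since $r_-\ge(2\chi-1)/\alpha$, the exponent stays of order $1/\alpha$ even far above the threshold.

## Appendix C. The coupling and preliminary results

In Appendices C to E, the assumptions of Theorem 3 are in force. In particular, $p\le1/16$.

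### C.1 Removing two communities

Fix $z_1=1$ and $z_2\in\{1,2\}$, and draw the other labels uniformly. For a pair $e=\{i,j\}$, let
$$X^0_e=\mathbf 1\{z_i=z_j\ge3\},\qquad X^1_e=\mathbf 1\{z_i=z_j\le2\}.$$
Given $z$, draw two independent random graphs, each with independent edges:

- the *background* contains $e$ with probability $q+\lambda X^0_e$;
- the *planted* graph $B$ contains $e$ with probability $\lambda X_e^1/(1-q)$.

Let $Y^0$ be the adjacency matrix of the background, and $Y$ that of the union, both centered by $q$. Then $Y$ has law $\mathbb P_=$ if $z_2=1$, and $\mathbb P_{\ne}$ if $z_2=2$. Since $X^0$ does not depend on this choice, we use the same $z_3,\dots,z_n$ and the same $Y^0$ in both cases. This is the coupling of Theorem 3.

Until the last step of Appendix D, we fix $z_2$ and we fix $Z\in\{Y,Y^0\}$.

From now on, a *label* is a set $H$ of pairs of nodes that does not contain the pair $\{1,2\}$. Let $v(H)$ be the number of nodes other than $1,2$ that it covers. We have
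$$\mathbb P[H\subset B]\le(2/K)^{v(H)}(2\lambda)^{|H|}. \tag{6}$$
We write $Z^{[H]}$ for the matrix $Z$ with its entries in $B\setminus H$ replaced by $0$. As $Y$ and $Y^0$ agree outside $B$, the matrix $Z^{[\emptyset]}$ is the same for both choices of $Z$.

### C.2 Moments of monomials

For a monomial $\psi$ with a non-negative coefficient, set $\phi_\psi=\mathbb E[\psi(Y^0)\mid z]$. Also set
$$\sigma_0^2=\mathbb E\big[\mathrm{var}(f^+(Y^0)\mid z)\big].$$

**Lemma 6.** *Let $\psi,\psi'$ be monomials with non-negative coefficients.*

1. *$\phi_\psi$ is a polynomial in $X^0$ with non-negative coefficients.*
2. *$\phi_\psi\phi_{\psi'}\le\phi_{\psi\psi'}$. If $\psi$ and $\psi'$ share a variable, then $\phi_\psi\phi_{\psi'}\le\frac12\phi_{\psi\psi'}$.*
3. *$\mathbb E[\phi_\psi]\,\mathbb E[\phi_{\psi'}]\le\mathbb E[\phi_{\psi\psi'}]$.*
4. *$\sigma_0\le\sigma(f^+)$.*

*Proof.* An entry with edge probability $\pi\in\{q,p\}$ has moments $\mu_k(\pi)=\pi(1-q)^k+(1-\pi)(-q)^k$. Since $q^2/(1-q)^2\le q/2$,
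$$0\le\mu_k(\pi)\le2\pi(1-q)^k\quad(k\ge1),\qquad \mu_k(\pi)\ge\tfrac12\pi(1-q)^k\quad(k\ge2). \tag{7}$$
Moreover $\mu_k(p)\ge\mu_k(q)$. Claim 1 follows by conditional independence. For $j,k\ge1$, (7) gives $\mu_j\mu_k\le8p\,\mu_{j+k}\le\frac12\mu_{j+k}$, which yields Claim 2.

Let $G$ be a set of pairs. If $G$ covers node 1 or 2, then $\prod_{e\in G}X_e^0=0$. Otherwise, if $G$ covers $v$ nodes and has $k$ connected components, this product has mean $K^{-(v-k)}(1-2/K)^k$. Both the rank $v-k$ and the number $k$ are subadditive under unions. Two such products are therefore non-negatively correlated. With Claims 1 and 2, this gives Claim 3.

Using $Y_e^2=(1-2q)Y_e+q(1-q)$, write $f^+=\sum_Ga_G\prod_{e\in G}Y_e$ with all $a_G\ge0$. For independent edges with probabilities $q+\lambda X_e$, the variance of $f^+$ equals
$$\sum_{G\ne\emptyset}\Big(\sum_{G'\supset G}a_{G'}\prod_{e\in G'\setminus G}\lambda X_e\Big)^2\prod_{e\in G}(q+\lambda X_e)(1-q-\lambda X_e).$$
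This is non-decreasing in $X$. Hence $\sigma_0^2\le\mathbb E[\mathrm{var}(f^+(Y)\mid z)]\le\sigma^2(f^+)$. ∎

**Lemma 7.** *Let $H$ be a label, and let $\psi$ be a monomial with a non-negative coefficient in which each $Y_e$, $e\in H$, has exponent at least $2$. Then*
$$\Big|\mathbb E\big[\mathbf 1\{H\subset B\}\,\psi(Z^{[H]})\big]\Big|\le(2/K)^{v(H)}(4\lambda/q)^{|H|}\;\mathbb E[\phi_\psi].$$

*Proof.* Given $z$, the expectation factorizes over the pairs. Consider a pair $e$ with exponent $k\ge1$ in $\psi$.

If $e\notin H$, its factor is $\mathbb P[e\notin B\mid z]\,\mathbb E[(Y_e^0)^k\mid z]$. If $e\in H$, then by (7) its factor is at most, in absolute value,
$$2\lambda X_e^1(1-q)^k\le(4\lambda/q)\,X_e^1\,\mathbb E[(Y^0_e)^k\mid z].$$
The left-hand side of the lemma is thus at most $(4\lambda/q)^{|H|}\mathbb E[\mathbf 1_\Omega\phi_\psi]$, where $\Omega$ is the event that $z_i\le2$ for all nodes $i$ covered by $H$.

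Expand $\phi_\psi$ as in Lemma 6(1). A term that involves a node of $H$ vanishes on $\Omega$, and the other terms are independent of $\Omega$. Finally, $\mathbb P[\Omega]=(2/K)^{v(H)}$. ∎

### C.3 Small and critical labels

Let $L\in\{2,3,\dots\}\cup\{\infty\}$. A label $H$ is *small* if $v(H)\le L$. It is *critical* if it is not small but is the union of two small labels.

**Lemma 8.** *Let $L=\lfloor r\rfloor-1$. Then $v(H)-|H|/r\ge0$ if $H$ is small, and $v(H)-|H|/r\ge g(r)$ if $H$ is critical.*

*Proof.* Write $H=H'\cup H''$ with $H',H''$ small. List the nodes of $H$ other than $1,2$, starting with those of $H'$. Charge each pair to its later endpoint, where $1$ and $2$ precede the whole list.

The $i$-th node is charged at most $i+1$ pairs. It is also charged at most $L+1\le r$ pairs, because either it is covered by $H'$, so that $i\le L$, or all its pairs lie in $H''$. Therefore
$$v(H)-\frac{|H|}r\ge\sum_{i=1}^{v(H)\wedge L}\Big(1-\frac{i+1}r\Big).$$
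The sum is non-negative, and it equals $g(r)$ when $v(H)\ge L$. ∎

## Appendix D. Proof of Theorem 3

Decreasing $\epsilon$ only weakens the assumptions, so we may suppose that $n/K^2\le n^{-\epsilon}$. We add the constant $0$ to the output, so that the output gate $o$ is a sum gate. The size is then $S\le3n^{-\epsilon}K^{g(r)}$. Let $D=\lfloor n^c\rfloor$, which bounds the degree.

**Step 1: Cutting the computation into pieces.** A *parse tree* of a gate is obtained by unfolding the circuit below it. At a sum gate we keep one of the two arguments, recording which one. At a product gate we keep both, in order.

Let $\psi_T$ be the product of the leaves of $T$, and let $\psi_T^+$ be the same monomial with its coefficient replaced by its absolute value. Then $f=\sum_T\psi_T$ and $f^+=\sum_T\psi_T^+$, where $T$ ranges over the parse trees of $o$. Each of these trees has at most $D$ variable leaves.

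A *piece* is a parse tree in which some non-root vertices, the *ports*, are left unexpanded. Ports do not count as leaves, and $\psi_P$ is the product of the leaves of the piece $P$. Given a label $H$ and a vertex $y$ of a piece, let $H_y$ be the set of $e\in H$ such that $Y_e$ is a leaf of the subtree at $y$. We speak of an *$H$-piece* if $H_y=H$ at the root and $H_y$ is small at all other vertices.

For a label $H$ and $k\ge0$, define the random $S\times S^k$ matrix
$$A_{H,k}(\gamma;\gamma_1,\dots,\gamma_k)=\mathbf 1\{H\subset B\}\sum_P\psi_P(Z^{[H]}).$$
The sum is over the $H$-pieces rooted at the gate $\gamma$ whose ports, from left to right, are the gates $\gamma_1,\dots,\gamma_k$.

A *scheme* $\tau$ is a rooted ordered tree whose vertices carry labels $H_0,\dots,H_J$, with $H_0$ at the root and $H_1,\dots,H_J$ critical. There are two kinds.

- The scheme is *inner* if $H_0$ is critical.
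- The scheme is *outer* if $H_0$ is small and $(H_0,J)\ne(\emptyset,0)$.

Set $J(\tau)=J$, $H(\tau)=\bigcup_jH_j$ and $|\tau|=\sum_j|H_j|$. If the root has subtrees $\tau_1,\dots,\tau_k$, define recursively
$$F_\tau=A_{H_0,k}\,(F_{\tau_1}\otimes\dots\otimes F_{\tau_k})\in\mathbb R^S,$$
where an empty tensor product equals $1$. We claim that, on the event $\{1,2\}\notin B$,
$$f(Z)-f(Z^{[\emptyset]})=\sum_{\tau\text{ outer}}F_\tau(o). \tag{8}$$

The left-hand side is the sum of $\psi_T(Z)$ over the parse trees having a planted variable, that is, a leaf $Y_e$ with $e\in B$. Visit the vertices of such a tree from the leaves upward. Whenever the planted variables still attached below the current vertex form a label that is not small, detach the subtree at this vertex and leave a port in its place.

Since $L\ge2$, such a vertex is not a leaf. The labels below its children are small, so it is a product vertex and its label is critical. In particular, the root $o$ is never detached. We obtain an outer scheme together with, for each $j$, an $H_j$-piece having no variable in $B\setminus H_j$.

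Conversely, take such pieces, with $H_j\subset B$ and with matching gates at the ports. Gluing them gives a parse tree that the procedure cuts into exactly these pieces. This proves (8). It also shows that $F_\tau(o)$ only collects parse trees whose set of planted variables is $H(\tau)$, and that $F_\tau(o)=0$ if $|\tau|>D$.

**Step 2: The main inequality.** Define the weights
$$w(H)=\Big(\frac K2\Big)^{v(H)}\Big(\frac q{16D^3\lambda}\Big)^{|H|},\qquad w(\tau)=\prod_{j=0}^Jw(H_j).$$
The next proposition is proved in Appendix E.

**Proposition 9.** *For every $L\in\{2,3,\dots\}\cup\{\infty\}$ and $\delta\in(0,1)$, with probability at least $1-2\delta$,*
$$\sum_{\tau\text{ outer}}(\delta/S)^{J(\tau)}\,w(\tau)\,F_\tau(o)^2\le2\sigma_0^2/\delta.$$

We use it for two values of $L$. When $L=\infty$, an outer scheme is simply a non-empty label $H$, and we write $F_H$ for $F_\tau$. In the rest of this appendix, $\tau$ denotes an outer scheme for $L=\lfloor r\rfloor-1$.

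Call a label *sparse* if $|H|\le r\,v(H)$, and *dense* otherwise. We sort the parse trees according to whether their planted variables form a sparse or a dense label. On the event $\{1,2\}\notin B$, this gives
$$f(Z)-f(Z^{[\emptyset]})=\sum_{H\ne\emptyset\text{ sparse}}F_H(o)+\sum_{\tau:\,H(\tau)\text{ dense}}F_\tau(o).$$
By the Cauchy–Schwarz inequality and Proposition 9, with probability at least $1-4\delta-2\lambda$,
$$|f(Z)-f(Z^{[\emptyset]})|\le\sigma_0\sqrt{2/\delta}\,\big(\sqrt{\Sigma_1}+\sqrt{\Sigma_2}\big), \tag{9}$$
where
$$\Sigma_1=\sum_{\substack{H\text{ sparse}\\1\le|H|\le D}}\frac{\mathbf 1\{H\subset B\}}{w(H)},\qquad \Sigma_2=\sum_{\substack{H(\tau)\text{ dense}\\|\tau|\le D}}\Big(\frac S\delta\Big)^{J(\tau)}\frac{\mathbf 1\{H(\tau)\subset B\}}{w(\tau)}.$$
Below, $\Lambda$ stands for a factor $(2D)^C$, where $C$ depends only on $r$ and may change from line to line.

**Step 3: Sparse labels.** For $1\le v\le2D$, there are at most $(\Lambda n)^v$ sparse labels with $v(H)=v$. By (6), each of them fulfills
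$$\frac{\mathbb P[H\subset B]}{w(H)}\le\Lambda^vK^{-2v}\big(1\vee\lambda^2/q\big)^{rv}.$$
Assumption (3) and the bound $n/K^2\le n^{-\epsilon}$ then give
$$\mathbb E[\Sigma_1]\le\sum_{v\ge1}(\Lambda n^{-\epsilon})^v. \tag{10}$$

**Step 4: Dense labels.** Let $\omega=1\vee(n\lambda^r/K)$. We first check that
$$\omega\,(\lambda/q)^r\le K. \tag{11}$$
If $\omega>1$, this follows from (3). If $\omega=1$, then $\lambda^r\le K/n\le Kq^r$, because $r<1/\alpha$.

Let $H(\tau)$ be dense, with $v=v(H(\tau))$ and $J=J(\tau)$. Small labels are sparse by Lemma 8, so $J\ge1$. By the same lemma, each $H_j$ has at most $2r^2$ pairs. Since $rv<|H(\tau)|\le|\tau|$,
$$(n/K)^v\lambda^{|H(\tau)|}\le(n\lambda^r/K)^{|H(\tau)|/r}\le\omega^{|\tau|/r}.$$
Using (6), then (11), then Lemma 8, we get
$$n^v\,\frac{\mathbb P[H(\tau)\subset B]}{w(\tau)}\le\Lambda^J\prod_{j=0}^JK^{-v(H_j)}\Big(\frac{\omega^{1/r}\lambda}q\Big)^{|H_j|}\le\Lambda^J\prod_{j=0}^JK^{-v(H_j)+|H_j|/r}\le\big(\Lambda K^{-g(r)}\big)^J.$$
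For given $J$ and $v\le2D$, there are at most $n^v\Lambda^J$ schemes: choose the $v$ nodes, then one of at most $4^J$ ordered trees, then the labels. Summing over $v$ and $J$,
$$\mathbb E[\Sigma_2]\le\sum_{J\ge1}\Big(\frac{\Lambda S}{\delta K^{g(r)}}\Big)^J\le\sum_{J\ge1}\big(\Lambda n^{-\epsilon}/\delta\big)^J. \tag{12}$$

**Step 5: Conclusion.** Take $\delta=n^{-\epsilon/8}$. Take $c\le\epsilon/20$ small enough that $\Lambda\le n^{\epsilon/8}$ in (10) and (12). Both expectations are then at most $2n^{-3\epsilon/4}$.

By Markov's inequality, $\Sigma_1\vee\Sigma_2\le2n^{-5\epsilon/8}$ with probability at least $1-2\delta$. So (9) gives $|f(Z)-f(Z^{[\emptyset]})|\le4n^{-\epsilon/4}\sigma_0$ with probability at least $1-8\delta$.

Applying this to both choices of $Z$ compares $f(Y)$ with $f(Y^0)$. We do so for both values of $z_2$, and use Lemma 6(4). The difference $W=f(Y)-f(Y')$ then fulfills
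$$|W|\le16n^{-\epsilon/4}\sigma(f^+)$$
on an event $\Omega$ of probability at least $1-32\delta$. This proves (4).

Finally, $W$ has mean $\Delta(f)$ and standard deviation at most $2\sigma(f)$. Hence
$$|\Delta(f)|\,\mathbb P[\Omega]=\big|\mathbb E[W\mathbf 1_\Omega]+\mathbb E[(W-\Delta(f))\mathbf 1_{\Omega^c}]\big|\le16n^{-\epsilon/4}\sigma(f^+)+2\sigma(f)\sqrt{32\delta},$$
which proves (5). ∎

## Appendix E. Proof of Proposition 9

The matrices $A_{H,k}$ that make up $F_\tau$ are dependent. We compare $F_\tau F_\tau^\top$ with the second moment it would have if they were independent, namely
$$M_\tau=\mathbb E\big[A_{H_0,k}\,(M_{\tau_1}\otimes\dots\otimes M_{\tau_k})\,A_{H_0,k}^\top\big].$$
These matrices are deterministic and positive semidefinite. All sums below have finitely many non-zero terms, since a circuit has finitely many parse trees.

**Step 1: The decoupled moments are controlled by the variance.** We show that
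$$\sum_{\tau\text{ outer}}w(\tau)M_\tau(o,o)\le2\sigma_0^2. \tag{13}$$
Unrolling the recursion gives
$$M_\tau(o,o)=\sum_{(P_j),(P'_j)}\ \prod_{j=0}^J\mathbb E\big[\mathbf 1\{H_j\subset B\}\,(\psi_{P_j}\psi_{P_j'})(Z^{[H_j]})\big].$$
Here $(P_j)$ and $(P'_j)$ range over the families of $H_j$-pieces that glue along $\tau$ into parse trees $T$ and $T'$ of $o$.

Every variable of $H_j$ occurs in both $P_j$ and $P_j'$, so Lemma 7 applies to each factor. Lemma 6(3) then merges the factors:
$$w(\tau)M_\tau(o,o)\le(4D^3)^{-|\tau|}\sum_{(P_j),(P'_j)}\mathbb E\big[\phi_{\psi_T^+\psi_{T'}^+}\big].$$

We now count how often a given pair $(T,T')$ arises from outer schemes with $|\tau|=t$. Note that $t\ge1$ and $J\le t$.

The root of a piece with a critical label is a product vertex with variable leaves below both children. A parse tree of $o$ has at most $D-1$ such vertices. There are thus at most $D^t$ ways to cut $T$, and at most $D^t$ ways to cut $T'$. The labels are then specified by selecting $t$ variable leaves of $T$, one for each element of each $H_j$, in at most $D^t$ ways.

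The total weight of $(T,T')$ is therefore at most $\sum_{t\ge1}4^{-t}\le1$. Moreover, only pairs sharing a variable arise. By Lemma 6(2), these pairs fulfill
$$\phi_{\psi_T^+\psi_{T'}^+}\le2\,\mathrm{cov}\big(\psi_T^+(Y^0),\psi_{T'}^+(Y^0)\mid z\big),$$
and all other pairs have a non-negative conditional covariance. The sum of all these covariances is $\mathrm{var}(f^+(Y^0)\mid z)$, which proves (13).

**Step 2: A matrix Markov inequality.** For a positive semidefinite $S\times S$ matrix $N$, define
$$\Phi(N)=\sum_{H\text{ critical}}\ \sum_{k\ge0}w(H)\,A_{H,k}\,N^{\otimes k}A_{H,k}^\top .$$
Define $\Phi_0(N)$ in the same way, summing over small $H$ with $(H,k)\ne(\emptyset,0)$. For every outcome, both maps are monotone for $\preceq$, because $0\preceq N\preceq N'$ implies $N^{\otimes k}\preceq N'^{\otimes k}$.

Let $M=\sum_{\tau\text{ inner}}w(\tau)M_\tau$. Expanding the tensor powers gives
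$$\mathbb E[\Phi(M)]=M,\qquad\mathbb E[\Phi_0(M)]=\sum_{\tau\text{ outer}}w(\tau)M_\tau.$$
Since $\Phi(M)\succeq0$, it almost surely vanishes on the kernel of $M$. On the range of $M$, the matrix $M^{-1/2}\Phi(M)M^{-1/2}$ is positive semidefinite, with expected trace $\mathrm{rank}(M)\le S$. By Markov's inequality and (13), with probability at least $1-2\delta$,
$$\tfrac\delta S\,\Phi(M)\preceq M\qquad\text{and}\qquad\Phi_0(M)(o,o)\le2\sigma_0^2/\delta. \tag{14}$$

**Step 3: A deterministic induction.** Fix an outcome satisfying (14). Let
$$N_t=\sum_\tau(\delta/S)^{J(\tau)+1}w(\tau)F_\tau F_\tau^\top,$$
where the sum is over the inner schemes with at most $t$ levels. Then $N_0=0$, and the recursion defining $F_\tau$ gives $N_{t+1}=\frac\delta S\Phi(N_t)$.

If $N_t\preceq M$, then $N_{t+1}\preceq\frac\delta S\Phi(M)\preceq M$. Hence $N_t\preceq M$ for all $t$. For large $t$, the sum in Proposition 9 equals $\Phi_0(N_t)(o,o)$, which is at most $\Phi_0(M)(o,o)\le2\sigma_0^2/\delta$. ∎

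## Appendix F. Proof of Theorem 4

The notation of this appendix is independent of Appendices C to E. Set
$$m=\Big\lceil\frac{6(h+2)\log n}{\log\log n}\Big\rceil,\qquad r=\frac{\lceil m/\alpha\rceil}m,\qquad N=\Big\lfloor\frac n{2m}\Big\rfloor,\qquad s=\frac NK.$$
For large $n$, we have $h\le r<h+1$. The assumption on $\lambda$ gives $K^{\alpha}q/p=O(\log^{-2}n)$ and $np^{1/\alpha}/K\ge\log^6n$. Moreover $p^{1/m}\ge n^{-1/m}\ge1/\log n$. Therefore
$$2mr\,K^{1/r}\,\frac qp\le\frac1{\log n}\qquad\text{and}\qquad sp^r\ge\log^2n. \tag{15}$$
Let $V_1=\{1\}$ and $V_2=\{2\}$. Among the other nodes, fix disjoint sets $V_3,\dots,V_h,U_1,\dots,U_m$, each of size $N$. Let $\mathcal F$ be the $\sigma$-field generated by the communities of the nodes of $V_1\cup\dots\cup V_h$ and by the edges between them.

### F.1 Checking a seed with a fastened path

The motif consists of $h$ *hubs* and a path $w_1,\dots,w_m$. Let $d_j=\lfloor jr\rfloor-\lfloor(j-1)r\rfloor\in\{h,h+1\}$. The node $w_j$ is fastened to the hubs in a set $I_j\subset[h]$, defined as follows.

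- If $j=1$ or $d_j=h+1$, then $I_j=[h]$.
- Otherwise, $I_j=[h]\setminus\{1\}$ for odd $j$, and $I_j=[h]\setminus\{2\}$ for even $j$.

Thus $w_j$ has exactly $d_j$ edges towards the hubs and its predecessor, and the motif has $mr$ edges. Also, $I_j\cup I_{j+1}=[h]$ for all $j<m$.

**Lemma 10.** *Split the nodes of the motif into $\ell+1$ parts, with all hubs in the same part. Then at least $r\ell$ edges join different parts.*

*Proof.* Splitting a hub-free part into its connected components leaves the cut edges unchanged. We may therefore assume that the hub-free parts are intervals of the path.

Consider a maximal run $w_a,\dots,w_b$ of nodes outside the hub part. Say that it has $u$ nodes and consists of $k$ intervals. The number of edges touching the run is
$$\lfloor br\rfloor-\lfloor(a-1)r\rfloor+\mathbf 1\{b<m\}\ge ur,$$
where we used that $mr$ is an integer. All but $u-k$ of these edges are cut, and $ur-u+k\ge kr$. Distinct runs touch disjoint sets of edges, so summing over the runs concludes the proof. ∎

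An *attachment* is a family $u=(u_{ji})_{j\le m,\,i\in I_j}$ with $u_{ji}\in V_i$. It allows the fasteners of one hub to end at different nodes. Define
$$Q_u=\sum_{y\in U_1\times\dots\times U_m}\ \prod_{j=2}^mY^*_{y_{j-1}y_j}\prod_{j=1}^m\prod_{i\in I_j}Y^*_{u_{ji}y_j},\qquad \bar Q=(sp^r)^m .$$

**Lemma 11.** *The following bounds hold uniformly in $u$.*

1. *$\mathbb E[Q_u^2\mid\mathcal F]\le(1+o(1))\bar Q^2$.*
2. *If all the $u_{ji}$ lie in one community, then $\mathbb E[(Q_u-\bar Q)^2\mid\mathcal F]=o(\bar Q^2)$.*
3. *If no community meets all the $h$ sets $\{u_{ji}:j\text{ such that }i\in I_j\}$, $i\in[h]$, then $\mathbb E[Q_u^2\mid\mathcal F]\le n^{-2(h+2)}\bar Q^2$.*

*Proof.* Consider two terms $y,y'$ that agree exactly on the index set $O\subset[m]$. Let $G$ be the union of the two corresponding graphs. It has $2m-|O|$ nodes in $\bigcup_jU_j$, which we call free.

Apply Lemma 10 with each $w_j$, $j\notin O$, as a singleton part. At least $r(m-|O|)$ edges of the motif touch these nodes, so $G$ has at least $r(2m-|O|)$ edges.

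Given the communities, all edges of $G$ are present with probability $p^{|G|}(q/p)^{|E^{\ne}|}$, where $E^{\ne}$ is the set of edges of $G$ between different communities. Fix a possible value $E$ of $E^{\ne}$. Let $\ell$ be the number of components of $G$, after deleting the edges in $E$, that consist only of free nodes. Then
$$\mathbb P[E^{\ne}=E\mid\mathcal F]\le K^{\ell-(2m-|O|)}.$$

We claim that $|E|\ge r\ell$. Suppose that $\ell_1$ of these components meet $y$. Lemma 10, applied to the graph of $y$, gives at least $r\ell_1$ edges of $E$. Apply it again to the graph of $y'$, with the other $\ell-\ell_1$ components as the hub-free parts. This gives at least $r(\ell-\ell_1)$ edges of $E$. They are new, since each has a free endpoint outside $y$.

There are at most $N^{2m-|O|}$ pairs $(y,y')$ for each $O$, and at most $(2mr)^k$ sets $E$ of size $k$. If $k_0$ is a lower bound on $|E^{\ne}|$, we obtain
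$$\mathbb E[Q_u^2\mid\mathcal F]\le\sum_O(sp^r)^{2m-|O|}\sum_{k\ge k_0}\Big(2mrK^{1/r}\frac qp\Big)^k\le(1+o(1))\,\bar Q^2(\log n)^{-k_0},$$
where the last step uses (15).

Claim 1 is the case $k_0=0$. For Claim 2, restricting to the event that all $y_j$ lie in the community of $u$ gives $\mathbb E[Q_u\mid\mathcal F]\ge\bar Q$, and we combine this with Claim 1.

For Claim 3, recall that $I_{2j-1}\cup I_{2j}=[h]$. So among the edge $y_{2j-1}y_{2j}$ and the fasteners of its two endpoints, at least one belongs to $E^{\ne}$. We can thus take $k_0=\lfloor m/2\rfloor$, and then $(\log n)^{-k_0}\le n^{-3(h+2)}\log n$. ∎

### F.2 Growing a seed inside a circuit

A circuit cannot branch on its input. We replace the choice of a common neighbor by a sum over a random set, so thin that it rarely contains two candidates. For $2\le d\le h-1$, set
$$\nu=\frac{2^{-4^hm}}{\log n}=n^{-o(1)},\qquad b_d=q^d+\frac{p^d}K,\qquad\pi_d=\frac\nu{2hNb_d},\qquad t_d=\pi_d\,sp^d.$$
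Let $t=\prod_{d=2}^{h-1}t_d$. Then
$$\frac1t=\prod_{d=2}^{h-1}\frac{2h}\nu\Big(1+K(q/p)^d\Big)\le n^h. \tag{16}$$

A *trial* is built as follows. Set $W_1=\{1\}$ and $W_2=\{2\}$. For $2\le d\le h-1$, form $W_{d+1}$ by keeping each node of $V_{d+1}$ independently with probability $\pi_d$. Starting from $\theta_1(1)=\theta_2(2)=1$, define
$$R_i(y)=\sum_{u\in W_i}\theta_i(u)Y^*_{uy},\qquad \theta_i(y)=\prod_{k<i}R_k(y)\quad\text{for } i\ge3,\ y\in W_i .$$
The output of the trial is
$$F=\sum_{y\in U_1\times\dots\times U_m}\prod_{j=2}^mY^*_{y_{j-1}y_j}\prod_{j=1}^m\prod_{i\in I_j}R_i(y_j)=\sum_u\Big(\prod_{j,i}\theta_i(u_{ji})\Big)Q_u, \tag{17}$$
where $u$ ranges over the attachments with $u_{ji}\in W_i$. Summing along the path one layer at a time computes $F$ by a positive circuit of size $O(n^2)$ and degree $O(m)$.

Let $\mathcal A_i=\{u\in W_i:\theta_i(u)>0\}$ and $\Pi_d=\prod_{i\le d}|\mathcal A_i|$. The integers $\Theta_d=\prod_{i\le d}\sum_u\theta_i(u)$ fulfill $\Theta_{d}\le|\mathcal A_d|\,\Theta_{d-1}^2$. The coefficients in (17) therefore add up to at most
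$$\Theta_h^m\le\Xi:=\Pi_h^{2^hm}.$$

Let $\mathcal C$ be the community of node 1. Let $\mathcal T$ be the event that every $\mathcal A_i$ meets $\mathcal C$, and let $\mathcal G\subset\mathcal T$ be the event that every $\mathcal A_i$ is a single node of $\mathcal C$.

On $\mathcal G$, we have $\Xi=1$ and $F=Q_u$ for one attachment contained in $\mathcal C$. Outside $\mathcal T$, every attachment with a non-zero coefficient falls under Lemma 11(3). Lemma 11 and Minkowski's inequality thus give
$$\mathbb E\big[(F/\bar Q-\mathbf 1_{\mathcal G})^2\,\big|\,\mathcal F,W\big]^{1/2}\le\xi:=o(1)\mathbf 1_{\mathcal G}+2\,\Xi\,\mathbf 1_{\mathcal T\setminus\mathcal G}+n^{-h-2}\,\Xi. \tag{18}$$

**Lemma 12.** *There is an event $\mathcal R\in\mathcal F$, of probability $1-\exp(-n^{\Omega(1)})$ under both $\mathbb P_=$ and $\mathbb P_{\ne}$, on which $\mathbb E[\Xi^2\mid\mathcal F]\le1+o(1)$. On $\mathcal R\cap\{z_1=z_2\}$, we also have*
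$$\mathbb P[\mathcal G\mid\mathcal F]=(1+o(1))t\qquad\text{and}\qquad\mathbb E[\Xi^2\mathbf 1_{\mathcal T\setminus\mathcal G}\mid\mathcal F]=o(t).$$

*Proof.* Take $2\le d\le h-1$ and a tuple in $V_1\times\dots\times V_d$, and condition on the communities of its nodes. Its number of common neighbors in $V_{d+1}$ is binomial with mean at most $hNb_d$. The number of those lying in $\mathcal C$ is binomial with mean at most $sp^d$, with equality if the tuple lies in $\mathcal C$.

By (15), $Nb_d\ge sp^d\ge s^{1/r}=n^{\Omega(1)}$. Let $\eta=1/\log n$, and let $\mathcal R$ be the event that, for all $d$ and all tuples:

- the first number is at most $2hNb_d$;
- the second is at most $(1+\eta)sp^d$, and at least $(1-\eta)sp^d$ if the tuple lies in $\mathcal C$.

Chernoff's inequality and a union bound show that $\mathcal R$ has the stated probability. From now on we fix an outcome in $\mathcal R$, so that only the sets $W_i$ are random.

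Given $W_1,\dots,W_d$, the set $\mathcal A_{d+1}$ is a $\pi_d$-random subset of the nodes of $V_{d+1}$ having a neighbor in each of $\mathcal A_1,\dots,\mathcal A_d$. Its size is binomial with mean at most $\nu\Pi_d$. The mean of $|\mathcal A_{d+1}\cap\mathcal C|$ is at most $(1+\eta)t_d\Pi_d$.

Let $X$ be binomial with mean at most $\nu\Pi$, where $\Pi\ge1$, and let $1\le a\le4^hm$ be an integer. Sorting the maps from $[a]$ to $\{0,\dots,X\}$ by the set of non-zero values they take,
$$\mathbb E[(1+X)^a]\le\sum_{k=0}^a(k+1)^a\,\mathbb E\binom Xk\le\sum_{k=0}^a(2^a\nu\Pi)^k\le\frac{\Pi^a}{1-\eta}.$$
This yields the first bound below. The second follows by a union bound over the node of $\mathcal C$ that is kept. Both are trivial when $\Pi_d=0$.
$$\mathbb E[\Pi_{d+1}^a\mid W_1,\dots,W_d]\le(1+o(1))\,\Pi_d^{2a+1},$$
$$\mathbb E[\Pi_{d+1}^a\mathbf 1\{\mathcal A_{d+1}\cap\mathcal C\ne\emptyset\}\mid W_1,\dots,W_d]\le(1+o(1))\,t_d\,\Pi_d^{2a+1}.$$
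We iterate from $d=h-1$ down to $d=2$, starting with $a=2^{h+1}m$. The exponents stay below $4^hm$, and $\Pi_2=1$. We obtain $\mathbb E[\Xi^2]\le1+o(1)$ and $\mathbb E[\Xi^2\mathbf 1_{\mathcal T}]\le(1+o(1))t$.

Now let $z_1=z_2$. If $\mathcal A_1,\dots,\mathcal A_d$ are single nodes of $\mathcal C$, then so is $\mathcal A_{d+1}$ with probability at least $(1-\eta)(1-\nu)t_d$. Hence $\mathbb P[\mathcal G]\ge(1-o(1))t$. Since $\Xi=1$ on $\mathcal G$, the last two claims follow. ∎

### F.3 Averaging the trials

Run $T=\lceil\log(n)/t\rceil$ independent trials, with outputs $F_1,\dots,F_T$, and set
$$f=\frac1{Tt\bar Q}\sum_{k=1}^TF_k.$$
The circuit is positive, with degree $O(m)$ and size $O(Tn^2)$. By (16), and since $q/p\le K^{-\alpha}$, this is the size announced in Theorem 4.

We always have $0\le f\le n^{O(m)}$, so the complement of $\mathcal R$ contributes only $\exp(-n^{\Omega(1)})$ to the second moments. We therefore work on $\mathcal R$. Given $\mathcal F$, the pairs $(\mathbf 1_{\mathcal G_k},\xi_k)$ are independent and identically distributed.

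*Case $z_1\ne z_2$.* The event $\mathcal T$ is impossible. By (18), Lemma 12 and (16),
$$\mathbb E[f^2\mid\mathcal F]^{1/2}\le2n^{-h-2}/t\le2n^{-2}.$$

*Case $z_1=z_2$.* As $\Xi$ is an integer, $\Xi\le\Xi^2$. Lemma 12 and (16) then show that $\mathbb E[\xi\mid\mathcal F]$ and $\mathbb E[\xi^2\mid\mathcal F]$ are both $o(t)$. By (18) and Minkowski's inequality,
$$\mathbb E\Big[\Big(f-\frac1{Tt}\sum_k\mathbf 1_{\mathcal G_k}\Big)^2\,\Big|\,\mathcal F\Big]\le\frac{\mathbb E[(\sum_k\xi_k)^2\mid\mathcal F]}{(Tt)^2}\le\frac{T\,o(t)+T^2o(t^2)}{(Tt)^2}=o(1).$$
The sum $\sum_k\mathbf 1_{\mathcal G_k}$ is binomial with mean $(1+o(1))Tt\to\infty$. Hence $\mathbb E[(f-1)^2\mid\mathcal F]=o(1)$.

On average over the random sets, we thus have $\mathbb E_=[(f-1)^2]=o(1)$ and $\mathbb E_{\ne}[f^2]=O(n^{-4})$. By Markov's inequality, some fixed choice of these sets fulfills both bounds of Theorem 4. ∎
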